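# Smoothness and Haar-like Coefficient Decay on Trees: A Proof from a Single Folder

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet methods rest on the fact that smoothness can be read from the size of expansion coefficients. Gavish, Nadler and Coifman established this for data organized by a balanced tree: a function is Hölder in the tree metric exactly when its Haar-like coefficients decay as a power of the folder size. The usual proofs of the harder implication add up contributions from all scales. We give a proof that examines one folder and one of its children. The folder is chosen where the function departs most from its local mean, relative to scale, and such a folder must carry a large coefficient. The argument gives the full theorem with better constants. We also determine the best constant up to a factor of two on a family of regular trees, and shorten the accompanying risk analysis for semi-supervised learning.

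## 1. Introduction

A hierarchical partition gives a notion of scale to a dataset that may have no coordinates. Gavish, Nadler & Coifman (2010), cited below as GNC, attach to such a partition a metric and a family of orthonormal bases. Their main result, Theorems 1 and 2 of that paper, is that Hölder smoothness in this metric is equivalent to coefficient decay in any of these bases, with constants independent of the number of data points.

That smoothness implies decay is a statement about one scale at a time, and it is easy. The converse appears to involve all scales together, since each contributes to the value of the function at a point.

In this paper we show that the converse can also be proved at one scale. Choose a point and a folder that maximize the normalized distance between the function and its mean on the folder. By maximality, the mean on the next smaller folder around that point is substantially closer to the function value. The two means are therefore far apart, and this forces a large coefficient. The only other ingredient is Parseval's identity on the children of one folder, which also proves the easy direction.

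## 2. Problem Setting and Related Work

Let $X$ be a set of $N\ge2$ points. For $Y\subset X$ put $\nu(Y)=|Y|/N$, and for $f,g:X\to\mathbb R$ put

$$\langle f,g\rangle=\frac1N\sum_{x\in X}f(x)g(x).\tag{1}$$

Given a tree on $X$, the problem is to compare the differences $f(x)-f(y)$ with the wavelet coefficients of $f$.

GNC derive decay from smoothness through two lemmas, one on integrals of the metric over balls and one on mean oscillation. For the converse they expand $f(x)-f(y)$ in the basis and cancel the coarse terms. They then bound each remaining wavelet pointwise, count the wavelets in each folder, and sum a geometric series along two branches. Gavish & Coifman (2012) and Ankenman & Leeb (2018) develop the theory for products of trees.

A second approach works with local means. Leeb (2018) characterizes Lipschitz norms for tree metrics by martingale differences. For dyadic intervals, Aimar, Arias & Gómez (2024) prove the converse by telescoping means along two chains of intervals and summing geometric series. A short recent treatment of the related dyadic Campanato theorem also sums over scales (Episkoposian, 2026, Proposition 6.4). Closest to our work is that of Aimar & Boasso (2026), who treat general dyadic families. Their Theorem 6.1 already gives a short proof of the easy direction with the constant obtained here. Their Lemma 6.4 bounds the difference between a child's mean and its parent's mean in terms of the parent's coefficients.

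Our tools are familiar. Measuring Hölder regularity by deviation from local means goes back to Campanato (1963) and Meyers (1964). Identity (13) below expresses a between-group sum of squares by orthogonal contrasts, as in the analysis of variance; see Donoho (1997) for the link between regression trees and Haar bases. Bounding a finite best constant by a fraction of itself is a standard device in analysis.

Our contribution is to use this device in place of the multiscale part of the converse. The resulting proof has no expansion across levels, no chain of folders, no series and no pointwise estimate of a wavelet. It uses the decay and balance hypotheses at just one folder.

## 3. Main Results

### 3.1. Trees and Local Means

A *tree* on $X$ is a family of nonempty subsets called *folders*. The root $X$ is at level $1$. Each folder $Q$ with more than one point is partitioned into $s(Q)\ge2$ folders of the next level, its *children*. The singletons are the leaves. We write $P\prec Q$ when $P$ is a child of $Q$. The tree is *balanced* if

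$$0<\underline B\le\frac{\nu(P)}{\nu(Q)}\le\overline B<1\qquad\text{whenever }P\prec Q.\tag{2}$$

Summing over the children gives $s(Q)\le1/\underline B$. The mean of $f$ on $Q$ is

$$m_Q=\frac1{|Q|}\sum_{x\in Q}f(x).\tag{3}$$

### 3.2. Haar-like Bases

For a folder $Q$ that is not a leaf, let $W_Q$ be the space of functions that vanish outside $Q$, are constant on each child of $Q$, and have sum zero. Choose any orthonormal basis $\psi_{Q,1},\dots,\psi_{Q,s(Q)-1}$ of each $W_Q$. These functions, together with the constant $1$, are what GNC call a *Haar-like basis*. We fix one and write $a_{Q,j}=\langle f,\psi_{Q,j}\rangle$.

### 3.3. Smoothness, Critical Folders and Coefficient Decay

Throughout, $\alpha>0$ is arbitrary.

**Definition 3.1** *For $x\ne y$, let $d(x,y)$ be the measure of the smallest folder containing both points, and let $d(x,x)=0$. The function $f$ is $(C,\alpha)$-Hölder if*

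$$|f(x)-f(y)|\le C\,d(x,y)^\alpha\qquad\text{for all }x,y\in X.\tag{4}$$

**Definition 3.2** *A folder is critical for $f$ if it attains the maximum*

$$H=\max_Q\ \max_{x\in Q}\ \frac{|f(x)-m_Q|}{\nu(Q)^\alpha}.\tag{5}$$

A critical folder exists because $X$ is finite. The next two theorems are the equivalence of GNC.

**Theorem 1** *On any tree, if $f$ is $(C,\alpha)$-Hölder, then for all $Q$ and $j$,*

$$|a_{Q,j}|\le C\,\nu(Q)^{\alpha+1/2}.\tag{6}$$

On a balanced tree, a folder at level $\ell$ has measure at most $\overline B^{\,\ell-1}$, so the decay is exponential in the level:

$$|a_{Q,j}|\le C\,\overline B^{\,(\ell-1)(\alpha+1/2)}.\tag{7}$$

**Theorem 2** *On a balanced tree, if (6) holds for all $Q$ and $j$, then $f$ is $(C',\alpha)$-Hölder with*

$$C'=\frac{2C}{\underline B\,(1-\overline B^{\,\alpha})}.\tag{8}$$

*It is enough that (2) and (6) hold at one critical folder $Q$.*

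Both constants improve on those of GNC, whose Theorem 1 has $2^{\alpha+1}C$ in place of $C$, and whose proof of Theorem 2 gives $\underline B^{3/2}$ in place of $\underline B$. (The power $3/2$ in their statement must be read as belonging to the lower balance constant, as in their proof. Section 5.2 shows that $\overline B$ cannot take its place.)

A little more care at the same folder removes $\overline B$ from the bound. This refinement is not needed for the equivalence.

**Theorem 3** *Under the hypotheses of Theorem 2, $f$ is $(2H,\alpha)$-Hölder and*

$$H\le\frac{C\,(1-\underline B)}{\underline B\,(1-\underline B^{\alpha})}.\tag{9}$$

Complete proofs are in Appendix A. They rely on none of the cited results.

## 4. Semi-Supervised Learning

GNC apply their equivalence to the estimation of $f$ from its values at $n$ points, drawn independently and uniformly from $X$. Let $\hat m_P$ be the average of the values observed in $P$, counted with multiplicity. If every child of $Q$ contains a sample, their estimator is

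$$\hat a_{Q,j}=\sum_{P\prec Q}\nu(P)\,\psi_{Q,j}(P)\,\hat m_P,\tag{10}$$

where $\psi_{Q,j}(P)$ is the value of $\psi_{Q,j}$ on $P$. Otherwise $\hat a_{Q,j}=0$.

Their risk bound holds up to $o(1/n)$ terms and uses an asymptotic expansion of an inverse binomial moment. A standard inequality from the study of partitioning estimates (Györfi et al., 2002, Lemma 4.1) gives a shorter proof with no remainder.

**Theorem 4** *Let $f$ be $(C,\alpha)$-Hölder on a balanced tree. For every $n\ge1$,*

$$\mathbb E(\hat a_{Q,j}-a_{Q,j})^2\le\frac{2C^2\,\overline B^{\,2\alpha}\nu(Q)^{2\alpha}}{n+1}+\frac{e^{-n\underline B\nu(Q)}}{\underline B}\,a_{Q,j}^2.\tag{11}$$

*Hence, writing $\ell$ for the level of $Q$,*

$$\mathbb E\Big\|f-m_X-\sum_{Q,j}\hat a_{Q,j}\psi_{Q,j}\Big\|^2\le C^2\sum_{Q,j}\left[\frac{2\,\overline B^{\,2\alpha\ell}}{n+1}+\frac{e^{-n\underline B^{\ell}}}{\underline B}\,\overline B^{\,(2\alpha+1)(\ell-1)}\right].\tag{12}$$

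Each term is at most the corresponding term in Theorem 4 of GNC. As there, the sum accounts for the wavelet coefficients. Estimating $m_X$ by the sample mean adds at most $C^2/n$.

## 5. Examples

### 5.1. Regular Trees

Let $s\ge2$ be a power of two and take the full $s$-ary tree with $s^h$ leaves, so that $\underline B=\overline B=1/s$. Take a Hadamard matrix of order $s$ whose first row and first column consist of ones. Its other rows, multiplied by $\nu(Q)^{-1/2}$, form an orthonormal basis of $W_Q$. Each of these functions equals $\nu(Q)^{-1/2}$ on the first child of $Q$.

Let $X=Q_0\supset\dots\supset Q_h=\{x\}$ be the branch of first children, and set

$$f=\sum_{i<h}\sum_j\nu(Q_i)^{\alpha+1/2}\psi_{Q_i,j}.$$

Then (6) holds with $C=1$, while $m_X=0$ and

$$H\ge f(x)=(s-1)\sum_{i<h}s^{-i\alpha}\longrightarrow\frac{s-1}{1-s^{-\alpha}}\qquad(h\to\infty).$$

The limit is the right side of (9), which is therefore optimal for these values of $\underline B$. Since $f$ takes a negative value and $d\le1$, its Hölder constant is at least $f(x)$. So the Hölder bound of Theorem 3 cannot be improved by more than a factor of two on this family, and the exponent of $\underline B$ in (8) cannot be lowered.

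### 5.2. A Tree with One Small Folder

Let the root have children of sizes $2,k,k$, with $k\ge2$, and split each child into singletons. Then $\overline B=1/2$ is admissible for every $k$. Let $f$ be the indicator of the first child. Its Hölder constant is $1$.

All wavelet coefficients below the root vanish, and those at the root are at most $\|f\|=(k+1)^{-1/2}$ in absolute value. Thus (6) holds with a constant $C$ that tends to zero as $k\to\infty$. No bound on $C'/C$ can depend on $\alpha$ and $\overline B$ alone.

## 6. Summary and Discussion

The squared coefficients of a folder measure the spread of its children's means. Smoothness keeps this spread small in every folder, and maximality makes it large in a critical folder. These two observations prove the equivalence.

The simplification lies in the converse. The factor $(1-\overline B^{\,\alpha})^{-1}$, usually obtained by summing over scales, comes here from one triangle inequality. The argument also locates a folder whose coefficients determine the Hölder constant of the whole function, up to a factor depending only on $\alpha$ and the balance of that folder. We use finiteness of $X$, as assumed by GNC, to obtain a critical folder. Several of the works in Section 2 also cover infinite spaces, which we have not considered.

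## A. Supplementary Material

### A.1. The Equivalence

Let $Q$ be a folder that is not a leaf. The function $g=\sum_{P\prec Q}(m_P-m_Q)\mathbf 1_P$ lies in $W_Q$. Every $\psi\in W_Q$ has sum zero, vanishes outside $Q$ and is constant on the children, so $\langle f,\psi\rangle=\langle f-m_Q,\psi\rangle=\langle g,\psi\rangle$. Parseval's identity for $g$ in $W_Q$ therefore reads

$$\sum_ja_{Q,j}^2=\sum_{P\prec Q}\nu(P)\,(m_P-m_Q)^2.\tag{13}$$

**Proof of Theorem 1:** Any two values of $f$ on $Q$ differ by at most $C\nu(Q)^\alpha$, and hence so do the averages $m_P$ and $m_Q$. The right side of (13) is thus at most $C^2\nu(Q)^{2\alpha+1}$. □

**Proof of Theorem 2:** Comparing $f(x)$ and $f(y)$ with the mean on their smallest common folder shows that $f$ is $(2H,\alpha)$-Hölder. It remains to bound $H$, and we may assume $H>0$.

Let $Q$ be critical and let $x\in Q$ attain (5). Since $H>0$, the folder $Q$ is not a leaf. Let $P$ be its child containing $x$. Then

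$$|m_P-m_Q|\ \ge\ |f(x)-m_Q|-|f(x)-m_P|\ \ge\ H\big(\nu(Q)^\alpha-\nu(P)^\alpha\big).\tag{14}$$

Keep only the term of $P$ on the right of (13), and recall that the left side has fewer than $1/\underline B$ terms. By (2), (14) and (6),

$$\underline B\,H^2(1-\overline B^{\,\alpha})^2\,\nu(Q)^{2\alpha+1}\ \le\ \sum_ja_{Q,j}^2\ \le\ \frac{C^2}{\underline B}\,\nu(Q)^{2\alpha+1}.$$

Hence $2H\le C'$. □

### A.2. The Additional Results

**Proof of Theorem 3:** Again assume $H>0$ and take $Q$ and $P$ as above. Put $p=\nu(P)/\nu(Q)\in[\underline B,1)$ and $\delta=m_P-m_Q$. The other children $R$ of $Q$ have total measure $(1-p)\nu(Q)$ and satisfy

$$\sum_{R\ne P}\nu(R)(m_R-m_Q)=-p\,\nu(Q)\,\delta.$$

By Cauchy–Schwarz they contribute at least $\nu(Q)\delta^2p^2/(1-p)$ to (13). Adding the term of $P$ gives

$$\frac{p}{1-p}\,\nu(Q)\,\delta^2\le\sum_ja_{Q,j}^2\le(s(Q)-1)\,C^2\nu(Q)^{2\alpha+1},$$

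which is the estimate in Lemma 6.4 of Aimar & Boasso (2026). Each of the other children has measure at least $\underline B\nu(Q)$, so $s(Q)-1\le(1-p)/\underline B$. Together with (14), this yields

$$H\le\frac C{\sqrt{\underline B}}\cdot\frac{1-p}{\sqrt p\,(1-p^\alpha)}.$$

With $p=e^{-t}$, the last fraction equals

$$\frac{2\sinh(t/2)}{t}\cdot\frac{t}{1-e^{-\alpha t}}.$$

Both factors are positive and increasing for $t>0$, because $\sinh(t/2)$ is convex, $1-e^{-\alpha t}$ is concave, and both vanish at $0$. The fraction is therefore largest at $p=\underline B$, which gives (9). □

**Proof of Theorem 4:** Fix $Q$ and $j$, and drop them from the subscripts of $a$, $\hat a$ and $\psi$. Let $n_P$ be the number of samples in the child $P$, and let $G$ be the event that all $n_P$ are positive. Outside $G$ the squared error is $a^2$, and

$$\Pr[G^c]\le\sum_{P\prec Q}(1-\nu(P))^n\le\underline B^{-1}e^{-n\underline B\nu(Q)}.$$

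Now condition on which child, if any, each sample falls in. On $G$, the averages $\hat m_P$ are then independent, with means $m_P$ and variances at most $v/n_P$, where $v=C^2\overline B^{\,2\alpha}\nu(Q)^{2\alpha}$. Since $n_P$ is binomial with parameters $n$ and $q=\nu(P)$,

$$\mathbb E\Big[\frac1{n_P};G\Big]\le\mathbb E\,\frac2{n_P+1}=2\int_0^1(1-q+qt)^n\,dt\le\frac2{(n+1)\,\nu(P)}.$$

Also $a=\sum_{P\prec Q}\nu(P)\psi(P)m_P$. Therefore

$$\mathbb E\big[(\hat a-a)^2;G\big]\le\sum_{P\prec Q}\nu(P)^2\psi(P)^2\,\frac{2v}{(n+1)\,\nu(P)}=\frac{2v}{n+1},$$

because $\|\psi\|=1$. This proves (11).

By orthonormality, the left side of (12) is the sum of the mean squared errors of the coefficients. Inserting (11), (6) and $\underline B^{\ell-1}\le\nu(Q)\le\overline B^{\,\ell-1}$ gives (12). □
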